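# Optimal Dimension-Free Regularizers for Wasserstein Distributionally Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Derman and Mannor (2020) showed that a regularized empirical value lower bounds the Wasserstein distributionally robust value of a Markov Decision Process (MDP), and they left the tightness of this bound open. Their penalty is proportional to the sum of the statewise radii, so it grows with the state space. We replace that sum by a geometrically weighted sum of the sorted radii, and we prove that no smaller positively homogeneous penalty is valid. For a common radius $\delta$, discount factor $\gamma$ and reward bound $R$, the smallest penalty valid for all state spaces and sample sizes is exactly
$$\frac{\gamma R\,\delta}{(1-\gamma)\big(1-\gamma+\gamma\sqrt{\delta/2}\big)^2}.$$
Finally, we give a policy-dependent regularizer that matches the robust value of every MDP from both sides, up to an error $O(R\delta^2/(1-\gamma)^5)$. This error is independent of the numbers of states, actions and samples, and its horizon exponent is optimal.

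## 1. Introduction

Since Bellman (1957), MDPs have been the standard model of sequential decision-making. Their transition probabilities are usually estimated from data, and estimation errors can make a policy look much better than it is (Mannor et al., 2007). Statistical learning has two remedies for this: penalize the empirical objective, or optimize against the worst distribution near the data. For Wasserstein neighborhoods, the two often coincide exactly or to first order (Shafieezadeh-Abadeh et al., 2019; Gao et al., 2024).

Derman and Mannor (2020) brought this connection to MDPs. In their model the transition kernel is random, and the law of its component at state $x$ lies in a Wasserstein ball of radius $\alpha_x$. Expressed in these radii, their main theorem certifies robustness by subtracting
$$\frac{\gamma R}{(1-\gamma)^2}\sum_x\alpha_x$$
from the empirical value. This certificate is one-sided, and it is vacuous on large state spaces.

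We determine what the penalty should be. With $n$ sampled kernels and sorted radii $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$, the optimal homogeneous penalty is
$$\frac{\gamma R}{(1-\gamma)^2}\sum_{k\ge1}\Big(\gamma-\frac\gamma n\Big)^{k-1}\alpha_{(k)}.$$
Two effects explain its form. A trajectory discovers at most one state per step, and each discovery reveals an independent perturbation. This removes the dependence on the number of states. However, the adversary can spend its budget on the rare sampled transitions that keep the agent in place. This costs up to one more factor of the horizon.

Sec. 2 recalls the model and the existing bounds. Sec. 3 contains our main results: Thm. 3.1 establishes the penalty above, Thm. 3.2 gives a nonlinear penalty that is optimal at every common radius, and Thm. 3.3 treats the second empirical distribution used by Derman and Mannor. Extensions to higher Wasserstein orders and linear approximation follow. Sec. 4 proves a two-sided relation for each individual MDP. Proofs are deferred to the Appendix.

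**Related Work.** Exact equivalences between robustness and regularization are known when the adversary picks a kernel from a ball, for rectangular sets (Derman et al., 2021; Kumar et al., 2023) and some non-rectangular ones (Kumar et al., 2025). Distributionally robust MDPs whose kernel is *resampled at each step* reduce to robust MDPs (see Grand-Clément, 2026). For robust MDPs, Neufeld and Sester (2025) bound the loss of value independently of the dimension.

The objective of Derman and Mannor draws the kernel *once*. Such expectations do not satisfy the usual Bellman equation (Benyamine et al., 2026), and Sec. 4 shows that robust MDP regularizers can understate the loss by a factor of the horizon. The sharpest earlier tool we know of that does apply is the optimal simulation lemma of Lobel and Parr (2024), discussed in Sec. 2.3.

Bayesian values have been compared under changes of Dirichlet counts (Ross et al., 2007) and under total variation perturbations of the whole prior (Simchowitz et al., 2021). Products of Wasserstein balls were studied by Chaouach et al. (2023). For a single ball, Gao et al. (2024) and Chu (2026) give two-sided bounds through growth rates of the loss. Sorted weighted $\ell_1$ norms are familiar from sparse regression (Bogdan et al., 2015).

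**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mathcal M(E)$ for the probability measures on $E$. The entries of a finite nonnegative vector $\alpha$, sorted and padded with zeros, are $\alpha_{(1)}\ge\alpha_{(2)}\ge\cdots$. For $\rho\in[0,1)$, with $0^0=1$, set
$$\|\alpha\|_\rho:=\sum_{k\ge1}\rho^{k-1}\alpha_{(k)}.$$

## 2. From Sampled Kernels to Distributionally Robust MDPs

### 2.1. Markov Decision Process

The state and action spaces $\mathcal S,\mathcal A$ are finite, rewards satisfy $|r(x,a)|\le R$ with $R>0$, and $\gamma\in(0,1)$. A kernel is a family $p=(p_x)_{x\in\mathcal S}$ with $p_x\in\mathcal M(\mathcal S)^{\mathcal A}$. Unless stated otherwise, policies may be randomized and history-dependent. The value and the occupancy of a policy $\pi$ started at $s$ are
$$v_p^\pi(s)=\mathbb E_p^\pi\sum_{t\ge0}\gamma^tr(S_t,A_t),\qquad G_p^\pi(s,x)=\mathbb E_p^\pi\sum_{t\ge0}\gamma^t\mathbf 1\{S_t=x\}.$$
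Throughout,
$$H:=\frac1{1-\gamma},\qquad B:=2\gamma RH,\qquad L:=\gamma RH^2,\qquad \phi(\tau):=\frac{\tau}{1-\gamma+\gamma\tau}.$$
The function $\phi$ is increasing and concave on $[0,1]$, with $\phi(1)=1$. No change of kernel alters a value by more than $B$, so $B$ is the trivial penalty.

### 2.2. Wasserstein Distributionally Robust MDP

We use the reference norm of Derman and Mannor, $\|p_x\|:=\max_a\sum_y|p_x(y|a)|$. The distance $W_q(\mu_x,\nu_x)$ is the minimum of $(\mathbb E\|P_x-P_x'\|^q)^{1/q}$ over couplings of $P_x\sim\mu_x$ and $P'_x\sim\nu_x$.

Given arbitrary sampled kernels $\hat p^1,\dots,\hat p^n$, let $\hat\mu_x$ be the empirical distribution of $\hat p^1_x,\dots,\hat p^n_x$. For radii $\alpha\in[0,2]^{\mathcal S}$, the Wasserstein Distributionally Robust MDP (DRMDP) has the ambiguity set
$$\mathfrak M_\alpha:=\Big\{\bigotimes_x\mu_x:\ W_1(\mu_x,\hat\mu_x)\le\alpha_x\ \text{ for all }x\Big\}.$$
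The expected and distributionally robust values are
$$v_\mu^\pi(s):=\mathbb E_{p\sim\mu}[v_p^\pi(s)],\qquad v_\alpha^\pi(s):=\inf_{\mu\in\mathfrak M_\alpha}v_\mu^\pi(s).$$
Our lower bounds on $v^\pi_\alpha$ remain valid if the supports of the $\mu_x$ are restricted. They also apply to any ground norm $\|\cdot\|'$ with $\|\cdot\|\le\beta\|\cdot\|'$, after replacing $\alpha_x$ by $\min\{2,\beta\alpha_x\}$.

### 2.3. Existing Lower Bounds

Thm. 3.1 of Derman and Mannor (2020) uses a penalty $\kappa_s^\pi\bar\alpha$ with $\kappa_s^\pi\le\beta L$. Here $\bar\alpha$ bounds the expected displacement of the whole kernel, in a norm satisfying $\sum_x\|p_x\|\le\beta\|p\|$. Their $\kappa_s^\pi$ is the radius of the domain of the conjugate of
$$\tilde p\mapsto\min_p\{v_p^\pi(s)+\beta L\|p-\tilde p\|\}.$$
This function differs from $\beta L\|\tilde p\|$ by a bounded amount, so $\kappa_s^\pi=\beta L$. Whenever the statewise budgets can be exhausted, their penalty is therefore at least
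$$L\sum_x\alpha_x.\tag{1}$$

After rescaling rewards, Thm. 1 of Lobel and Parr (2024) states that $\max_x\|p_x-p'_x\|\le2\tau$ implies $|v_p^\pi(s)-v_{p'}^\pi(s)|\le B\phi(\tau)$ for stationary $\pi$. With Jensen's inequality, this improves (1) to
$$B\,\phi\Big(\min\Big\{1,\tfrac12\sum_x\alpha_x\Big\}\Big).\tag{2}$$
Both penalties are trivial once $\sum_x\alpha_x\ge2$.

## 3. Optimal Regularization of Wasserstein DRMDPs

### 3.1. Two Empirical Value Functions

The center of $\mathfrak M_\alpha$ is $\hat\mu:=\bigotimes_x\hat\mu_x$. It is the law of $\hat P:=(\hat p_x^{I_x})_x$, where the indices $I_x$ are independent and uniform on $[n]$. Its value is
$$\hat v^\pi(s):=\mathbb E\,v^\pi_{\hat P}(s).$$

Derman and Mannor identify this center with the uniform law on $\hat p^1,\dots,\hat p^n$, whose value is $\frac1n\sum_iv^\pi_{\hat p^i}(s)$. The two can differ. Take absorbing states $g,z$, with reward $-R$ at $z$ and $R$ everywhere else. Let $\hat p^1$ send $s\to x$ and $x\to g$, and let $\hat p^2$ send $s\to g$ and $x\to z$. Neither sampled kernel reaches $z$ from $s$, whereas $\hat P$ does with probability $1/4$.

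Thus, even at radius zero, each center must be paired with its own empirical value. We treat the product center first and the *episodic* center in Thm. 3.3.

**Definition 3.1.** Fix $\gamma$ and $R$. The **optimal penalty** $\Psi_n(\alpha)$ is the supremum of $\hat v^\pi(s)-v_\alpha^\pi(s)$ over all finite MDPs, samples of size $n$, policies and initial states, where the nonzero radii are those of $\alpha$.

A penalty depending only on $(\gamma,R,n,\alpha)$ is valid exactly when it is at least $\Psi_n(\alpha)$.

### 3.2. Robustness from Sorted Radii

**Theorem 3.1 (Homogeneous Regularizer).** *Let $\rho:=\gamma(1-1/n)$.*

*(i) For every $\pi$ and $s$, with $M_x:=\max_i\mathbb E[G^\pi_{\hat P}(s,x)\mid I_x=i]$,*
$$v_\alpha^\pi(s)\ \ge\ \hat v^\pi(s)-\frac B2\sum_xM_x\alpha_x\ \ge\ \hat v^\pi(s)-L\|\alpha\|_\rho .$$

*(ii) If $\eta:=H\|\alpha\|_\rho\le1$, then*
$$\Psi_n(\alpha)\ \ge\ \frac{L\|\alpha\|_\rho}{(1+\sqrt\eta)^2}.$$
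*Hence $L\|\cdot\|_\rho$ is the pointwise smallest valid positively homogeneous penalty. For all radii,*
$$\tfrac18\min\{B,L\|\alpha\|_\rho\}\le\Psi_n(\alpha)\le\min\{B,L\|\alpha\|_\rho\}.$$

This penalty is strictly smaller than (1) as soon as two radii are positive, and computing it only requires a sort. For a common radius, it replaces the factor $|\mathcal S|$ in (1) by at most $1/(1-\rho)$, which lies between $\frac12\min\{n,H\}$ and $\min\{n,H\}$.

Dropping homogeneity gives an exact answer at every common radius.

**Theorem 3.2 (Nonlinear Regularizer).** *Define*
$$\Gamma(\alpha):=\min_{0\le b\le1}\ \frac{\gamma R}{(1-\gamma+\gamma b)^2}\sum_{k\ge1}\gamma^{k-1}\max\{\alpha_{(k)},2b^2\}.$$

*(i) For every $\pi$ and $s$,*
$$v_\alpha^\pi(s)\ge\hat v^\pi(s)-\Gamma(\alpha),\qquad \Gamma(\alpha)\le B\,\phi\big(\min\{1,\tfrac12\|\alpha\|_\gamma\}\big).$$

*(ii) For $\delta\in(0,2]$, let $\bar\Psi_n(\delta)$ be the supremum of $\Psi_n(\alpha)$ over all finite vectors with entries at most $\delta$. Then*
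$$\sup_n\bar\Psi_n(\delta)=\lim_{n\to\infty}\bar\Psi_n(\delta)=B\,\phi\big(\sqrt{\delta/2}\big)^2=\frac{\gamma R\,\delta}{(1-\gamma)\big(1-\gamma+\gamma\sqrt{\delta/2}\big)^2}.\tag{3}$$
*Moreover, $\bar\Psi_n(\delta)$ equals (3) when $n\sqrt{\delta/2}$ is an integer, and is at least $8/9$ of (3) when $n\sqrt{\delta/2}\ge1$.*

By (i), $\Gamma$ never exceeds (1) or (2). For example, take $\gamma=0.9$, $\delta=10^{-3}$ and at least $2000$ states. Then (1) and (2) give nothing better than the trivial penalty $18R$, while (3) is below $0.63R$.

As $\delta\to0$, (3) behaves like $\gamma RH^3\delta$, whereas the simulation bound $B\phi(\delta/2)$ behaves like $\gamma RH^2\delta$. Higher Wasserstein orders interpolate between these rates.

**Proposition 3.1 (Higher Orders).** *Replace $W_1$ by $W_q$, where $1\le q<\infty$. The smallest penalty valid for all state spaces and sample sizes at common radius $\delta\in(0,2]$ is $Bu_q(\delta)$, where*
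$$u_q(\delta):=\max\left\{\frac{\theta\phi(\tau)+(1-\theta)\tau'}{1-\gamma(1-\theta)(1-\tau')}:\ \theta,\tau,\tau'\in[0,1],\ \ \theta\tau^q+(1-\theta)(\tau')^q\le(\delta/2)^q\right\}.$$
*The best linear coefficient $\sup_\delta Bu_q(\delta)/\delta$ is within a factor $2$ of $\gamma RH^{2+1/q}$.*

We now turn to the episodic center. Let $\mathfrak N_\alpha$ consist of the laws of all random kernels $P$ that can be coupled with one uniform index $I\in[n]$ so that $\mathbb E\|P_x-\hat p_x^I\|\le\alpha_x$ for every $x$. No independence across states is required. In particular, $\mathfrak N_\alpha$ contains the mixtures with statewise budgets from which the proof of Derman and Mannor starts.

**Theorem 3.3 (Episodic Case).** *For every $\pi$ and $s$,*
$$\inf_{\mu\in\mathfrak N_\alpha}v_\mu^\pi(s)\ \ge\ \frac1n\sum_{i=1}^nv_{\hat p^i}^\pi(s)-L\Big(\alpha_{(1)}+\gamma\sum_{k=2}^n\alpha_{(k)}\Big).$$
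*This is the pointwise smallest positively homogeneous penalty for which the inequality holds in all MDPs.*

Finally, suppose values are approximated by $\Phi(s)^\top\mathbf w_p=\sum_yC(s,y)v_p^\pi(y)$, where $C$ does not depend on $p$. Least-squares projection on fixed features with fixed weights has this form.

**Corollary 3.1 (Linear Approximation).** *With $\Lambda_s:=\sum_y|C(s,y)|$,*
$$\inf_{\mu\in\mathfrak M_\alpha}\mathbb E_{p\sim\mu}[\Phi(s)^\top\mathbf w_p]\ \ge\ \mathbb E_{p\sim\hat\mu}[\Phi(s)^\top\mathbf w_p]-\Lambda_s\min\{L\|\alpha\|_\rho,\Gamma(\alpha)\}.$$

## 4. Two-Sided Performance Guarantees

The preceding penalties are optimal in the worst case. We now construct one that is accurate for each MDP and policy. Fix $s$, write $\hat\mu_{-x}:=\bigotimes_{y\ne x}\hat\mu_y$, and let
$$\Omega_x^\pi(\delta):=\hat v^\pi(s)-\inf_{W_1(\mu_x,\hat\mu_x)\le\delta}v^\pi_{\mu_x\otimes\hat\mu_{-x}}(s)$$
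be the loss when only state $x$ is ambiguous.

**Theorem 4.1 (Equivalence up to Second Order).** *For every MDP, sample, policy and initial state,*
$$\Big|v_\alpha^\pi(s)-\Big(\hat v^\pi(s)-\sum_x\Omega_x^\pi(\alpha_x)\Big)\Big|\ \le\ 18\gamma^2RH^5\alpha_{(1)}^2.\tag{4}$$
*There are an absolute constant $c>0$ and instances with $\gamma$ arbitrarily close to $1$ on which the left side is at least $cRH^5\alpha_{(1)}^2>0$.*

Consequently, a maximizer of the regularized value over any policy class is robustly optimal in that class up to $36\gamma^2RH^5\alpha_{(1)}^2$.

For the deterministic stationary policies of Derman and Mannor, the regularizer can be written with empirical values and occupancies. The formula combines Wasserstein duality with the rank-one identity used for robust MDPs by Kumar et al. (2023; 2025). Its slope at zero is a growth rate of the kind used by Gao et al. (2024) and Chu (2026).

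**Proposition 4.1 (Explicit Form).** *Let $\pi$ be deterministic and stationary, and put $\xi_x^i:=\hat p_x^i(\cdot|\pi(x))$. For $\xi\in\mathcal M(\mathcal S)$, define*
$$D_{x,i}(\xi):=\mathbb E\left[\frac{\gamma\,G^\pi_{\hat P}(s,x)\,\langle\xi_x^i-\xi,\,v^\pi_{\hat P}\rangle}{1+\gamma\langle\xi_x^i-\xi,\,G^\pi_{\hat P}(\cdot,x)\rangle}\ \middle|\ I_x=i\right],\qquad \kappa_x:=\max_i\sup_{\xi\ne\xi^i_x}\frac{D_{x,i}(\xi)_+}{\|\xi-\xi_x^i\|_1}.$$
*Then, for $\delta>0$,*
$$\Omega_x^\pi(\delta)=\inf_{\lambda\ge0}\Big\{\lambda\delta+\frac1n\sum_i\max_\xi\big(D_{x,i}(\xi)-\lambda\|\xi-\xi_x^i\|_1\big)\Big\}\le\kappa_x\delta,$$
*and $\Omega^\pi_x(\delta)/\delta\to\kappa_x$ as $\delta\to0$. Hence*
$$v_\alpha^\pi(s)=\hat v^\pi(s)-\sum_x\kappa_x\alpha_x+o(\alpha_{(1)}).$$

The denominator matters even at vanishing radius. Let $n=1$, let two states $s,g$ both lead to $g$, and set $r(s)=-R$, $r(g)=R$. A self-loop of probability $\tau$ at $s$ costs distance $2\tau$ and loses $2\gamma R\tau/(1-\gamma\tau)$. A robust MDP with radius $\delta$ at $s$ therefore loses $\gamma R\delta+o(\delta)$. The distributional adversary takes $\tau=1$ with probability $\delta/2$ and causes a loss of $\gamma RH\delta$.

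## 5. Discussion

The penalty of Derman and Mannor can be made independent of the number of states. We have determined its optimal homogeneous form for every sample size, and its optimal nonlinear form at every common radius. For unequal radii or small samples, the nonlinear function $\Psi_n$ is determined here only up to the factors in Thm. 3.1. The regularizer of Sec. 4 involves a maximization over one transition row that need not be concave, and we make no claim about its computational cost. Finding $\Psi_n$ exactly and optimizing this regularizer efficiently are natural next questions.

## A. Preliminaries on Coupled Trajectories

We combine the stack representation of Markov chains (see Wilson, 1996) with the overlap of transition laws, which also underlies the bound of Lobel and Parr (2024).

Fix $\pi$, $s$ and a product law $\mu=\bigotimes_x\mu_x$. Independently for each $x$, draw a pair $(I_x,P_x)$ such that $I_x$ is uniform, $P_x\sim\mu_x$, and $(\hat P_x,P_x)$ is an optimal coupling. Set
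$$T_x:=\tfrac12\|P_x-\hat P_x\|\in[0,1].$$
If $\mu\in\mathfrak M_\alpha$, then $\mathbb ET_x\le\alpha_x/2$.

For each action $a$, the pointwise minimum of $P_x(\cdot|a)$ and $\hat P_x(\cdot|a)$ has mass at least $1-T_x$. Hence there are probability vectors $\nu_a,\nu'_a,\hat\nu_a$ with
$$P_x(\cdot|a)=(1-T_x)\nu_a+T_x\nu_a',\qquad \hat P_x(\cdot|a)=(1-T_x)\nu_a+T_x\hat\nu_a.$$
Given $(I_x,P_x)$, attach to $x$ an infinite stack of i.i.d. *cards*. Each card is *flagged* with probability $T_x$ and lists two successors $Y(a),\hat Y(a)$ for every action:

- on an unflagged card, $Y(a)=\hat Y(a)\sim\nu_a$;
- on a flagged card, $Y(a)\sim\nu'_a$ and $\hat Y(a)\sim\hat\nu_a$.

Let $\omega_x$ denote the pair and the stack at $x$. The $\omega_x$ are mutually independent. An independent seed $U$ supplies the randomization of the policy.

For $K\subseteq\mathcal S$, *run $K$* starts at $s$, follows $\pi$, and reads the next unread card of its current state at every step. It uses the successor $Y$ at states in $K$ and $\hat Y$ elsewhere. Its expected return is the value under the product of $(\mu_x)_{x\in K}$ and $(\hat\mu_x)_{x\notin K}$. We call run $\emptyset$ the *empirical run* and denote its states by $\hat S_t$. A state is *new* at the time of its first visit.

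**Lemma A.1.** *Consider any run $(S_t)$.*

*(a) Condition on $U$, $S_0,\dots,S_t$ and $\omega_{S_0},\dots,\omega_{S_{t-1}}$. If $S_t=x$ is new, then $\omega_x$ has its unconditional law.*

*(b) Condition on $U$, all pairs $(I_y,P_y)$ and the cards read before time $t$. The card read at time $t$ is flagged with probability $T_{S_t}$.*

*Proof.* For (a), fix a path $s_0,\dots,s_t=x$ that visits $x$ only at its end. The event that the run follows this path depends only on $U$ and $(\omega_y)_{y\ne x}$. So do the conditioning variables on this event. These are independent of $\omega_x$.

For (b), the conditioning determines the position of the next card, which differs from the positions already read. The cards are independent given the pairs. ∎

Let $\zeta$ be the first time the empirical run reads a flagged card, with $\gamma^\infty=0$.

**Lemma A.2.**
$$|v_\mu^\pi(s)-\hat v^\pi(s)|\le B\,\mathbb E\gamma^\zeta\le B\sum_x\mathbb E\big[T_xG^\pi_{\hat P}(s,x)\big].$$

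*Proof.* Runs $\emptyset$ and $\mathcal S$ have the same states and actions through time $\zeta$. Their returns thus differ by at most $2RH\gamma^{\zeta+1}=B\gamma^\zeta$.

Next, $\gamma^\zeta\le\sum_t\gamma^t\mathbf 1\{\text{the card read at time }t\text{ is flagged}\}$. By Lemma A.1(b), this sum has expectation $\mathbb E\sum_t\gamma^tT_{\hat S_t}$. Given all pairs, the empirical run is the MDP with kernel $\hat P$, which yields the last expression. ∎

The next lemma adapts the reservation-value argument from search with recall (Weitzman, 1979). Staying forever at a state with flag probability $\tau$ would give $\mathbb E\gamma^\zeta=\phi(\tau)$, and we track the best such value discovered so far. Since $\phi(\tau)=\tau+\gamma(1-\tau)\phi(\tau)$, we may define
$$\psi(\tau,u):=\tau+\gamma(1-\tau)\max\{u,\phi(\tau)\}=\max\{\phi(\tau),\ \tau+\gamma(1-\tau)u\}.$$

**Lemma A.3.** *For $u\ge0$, let $e_x:=(\mathbb E\psi(T_x,u)-u)_+$. Then $\mathbb E\gamma^\zeta\le u+\|e\|_\gamma$.*

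*Proof.* Let $\mathcal F_t$ be generated by $U$, the states $\hat S_0,\dots,\hat S_t$, the pairs at $\hat S_0,\dots,\hat S_{t-1}$, and the cards read before time $t$. Put
$$C_t:=\max\{u,\phi(T_{\hat S_0}),\dots,\phi(T_{\hat S_{t-1}})\},\qquad Z_t:=\gamma^\zeta\mathbf 1\{\zeta<t\}+\gamma^tC_t\mathbf 1\{\zeta\ge t\}.$$
Then $Z_0=u$, and Lemma A.1(b) gives
$$\mathbb E[Z_{t+1}-Z_t\mid\mathcal F_t]=\gamma^t\mathbf 1\{\zeta\ge t\}\,\mathbb E\big[\psi(T_{\hat S_t},C_t)-C_t\mid\mathcal F_t\big].$$

The map $c\mapsto\psi(\tau,c)-c$ is nonincreasing and vanishes at $c=\phi(\tau)$. If $\hat S_t$ has been visited before, then $C_t\ge\phi(T_{\hat S_t})$, so the conditional increment is nonpositive. If $\hat S_t=x$ is new, then $C_t\ge u$ and Lemma A.1(a) bound it by $\gamma^te_x$.

Let $\sigma_x$ be the first visit time of $x$. Summing the increments gives $\mathbb EZ_t\le u+\mathbb E\sum_x\gamma^{\sigma_x}e_x$. The finite $\sigma_x$ are distinct nonnegative integers, so the last sum is at most $\|e\|_\gamma$. Finally, use $Z_t\ge\gamma^\zeta\mathbf 1\{\zeta<t\}$ and let $t\to\infty$. ∎

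Our optimality proofs use the following *trap chain*. It has one action, states $1,\dots,m$, and absorbing states $m+1$ and $z$. The initial state is $1$. The reward is $-R$ at $z$ and $R$ elsewhere.

At state $k\le m$, a fraction $\theta_k\in\{0,\frac1n,\dots,1\}$ of the sampled rows are self-loops, and the others lead to $k+1$. Define $\mu_k$ by diverting to $z$ a probability $\tau_k$ of each self-loop and a probability $\tau'_k$ of each other row. Leave the absorbing states unchanged.

**Lemma A.4.** *In the trap chain, $W_q(\mu_k,\hat\mu_k)\le2\big(\theta_k\tau_k^q+(1-\theta_k)(\tau'_k)^q\big)^{1/q}$ and*
$$\hat v(1)-v_\mu(1)=B\sum_{k=1}^m\big(\theta_k\phi(\tau_k)+(1-\theta_k)\tau_k'\big)\prod_{j<k}\big[\gamma(1-\theta_j)(1-\tau'_j)\big].$$

*Proof.* Diverting probability $\tau$ moves a row by $2\tau$, which gives the distance bound.

We have $\hat v(1)=RH$, and a transition to $z$ made at step $t$ loses $B\gamma^t$. State $k$ can first be reached only at time $k-1$, which happens with probability $\prod_{j<k}(1-\theta_j)(1-\tau_j')$. From there, a self-loop row contributes $\sum_{l\ge0}\gamma^l(1-\tau_k)^l\tau_k=\phi(\tau_k)$ to the discounted probability of a transition from $k$ to $z$. Any other row contributes $\tau'_k$. ∎

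## B. Optimal Regularization of Wasserstein DRMDPs

We will twice use the following fact. If $M_x,w_j\ge0$ satisfy $\sum_{x\in K}M_x\le\sum_{j\le|K|}w_j$ for all $K\subseteq\mathcal S$, then
$$\sum_x\alpha_xM_x=\int_0^\infty\sum_{x:\,\alpha_x>\lambda}M_x\,d\lambda\le\sum_jw_j\alpha_{(j)}.\tag{5}$$

### B.1. Proof of Theorem 3.1

**Claim (i). Every $\mu\in\mathfrak M_\alpha$ satisfies $|v_\mu^\pi(s)-\hat v^\pi(s)|\le\frac B2\sum_xM_x\alpha_x\le L\|\alpha\|_\rho$.**

*Proof.* Given $I_x$, the variable $T_x$ is independent of $\hat P$. Therefore
$$\mathbb E[T_xG^\pi_{\hat P}(s,x)]\le M_x\,\mathbb ET_x\le M_x\alpha_x/2,$$
and Lemma A.2 gives the first inequality.

Fix $K\subseteq\mathcal S$. For each $x\in K$, choose an index $i_x$ attaining $M_x$, and call $x$ *marked* if $I_x=i_x$. Let $\sigma$ be the first time the empirical run is at a marked state. Then
$$\sum_{x\in K}M_x=n\,\mathbb E\sum_{t\ge0}\gamma^t\mathbf 1\{\hat S_t\text{ is marked}\}\le nH\,\mathbb E\gamma^\sigma.$$

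Let $E_j$ be the event that the run discovers at least $j$ distinct states of $K$ and the first $j-1$ are unmarked. Apply Lemma A.1(a) at each possible time of the $j$-th discovery. It shows that, given $E_j$, the $j$-th state is marked with probability $1/n$. Thus $\mathbb P(E_j)\le(1-1/n)^{j-1}$. If the $j$-th state is the first marked one, then $\sigma\ge j-1$. It follows that
$$\sum_{x\in K}M_x\le nH\sum_{j=1}^{|K|}\frac1n\Big(1-\frac1n\Big)^{j-1}\gamma^{j-1}=H\sum_{j=1}^{|K|}\rho^{j-1}.$$
Now apply (5) and $BH/2=L$. ∎

**Claim (ii). The penalty $L\|\alpha\|_\rho$ is optimal in the stated senses.**

*Proof.* The case $\alpha=0$ is trivial. Suppose $0<\eta\le1$, and list the positive radii as $\alpha_1\ge\dots\ge\alpha_m$. Set
$$y_k:=\frac{H\alpha_k}{\sqrt\eta}\le\sqrt\eta\le1,\qquad\theta_k:=\frac{1+\lfloor(n-1)y_k\rfloor}n,\qquad\tau_k:=\frac{\alpha_k}{2\theta_k},\qquad\tau_k':=0.$$
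We have $\theta_k\ge y_k/2$: indeed $\theta_k=1$ if $n=1$, and $\theta_k\ge(1-1/n)y_k$ otherwise. Hence $\tau_k\le(1-\gamma)\sqrt\eta\le1$. Moreover,
$$\theta_k\phi(\tau_k)=\frac{\alpha_k/2}{1-\gamma+\gamma\tau_k}\ge\frac{\sqrt\eta\,y_k}{2(1+\sqrt\eta)},\qquad\gamma(1-\theta_k)\ge\rho(1-y_k).$$

Put $w_k:=y_k\prod_{j<k}(1-y_j)$ and $Q:=\sum_k\rho^{k-1}w_k$. By Lemma A.4, the perturbed trap chain lies in $\mathfrak M_\alpha$ and
$$\Psi_n(\alpha)\ge\frac{B\sqrt\eta}{2(1+\sqrt\eta)}\,Q.$$
We have $y_k=w_k+y_k\sum_{j<k}w_j$. Since $(y_k)$ is nonincreasing, we also have $\rho^{k-j}y_k\le\rho^{k-j-1}y_{k-j}$ for $k>j$. Therefore
$$\sqrt\eta=\sum_k\rho^{k-1}y_k=Q+\sum_j\rho^{j-1}w_j\sum_{k>j}\rho^{k-j}y_k\le Q(1+\sqrt\eta).$$
Combining the last two displays gives
$$\Psi_n(\alpha)\ge\frac{B\eta}{2(1+\sqrt\eta)^2}=\frac{L\|\alpha\|_\rho}{(1+\sqrt\eta)^2}.$$

For any $\alpha$, a valid homogeneous penalty $f$ satisfies $f(\alpha)\ge\Psi_n(\lambda\alpha)/\lambda$ for $0<\lambda\le1$. The right side tends to $L\|\alpha\|_\rho$ as $\lambda\to0$.

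Finally, if $\eta\le1$, the bound above is at least $L\|\alpha\|_\rho/4$. If $\eta>1$, then $\Psi_n(\alpha)\ge\Psi_n(\alpha/\eta)\ge B/8$. ∎

### B.2. Proof of Theorem 3.2

**Claim (i). Every $\mu\in\mathfrak M_\alpha$ satisfies $|v_\mu^\pi(s)-\hat v^\pi(s)|\le\Gamma(\alpha)\le B\phi(\min\{1,\frac12\|\alpha\|_\gamma\})$.**

*Proof.* Fix $b\in[0,1]$ and put
$$u:=\phi(b)^2,\qquad c:=\phi'(b)=\frac{1-\gamma}{(1-\gamma+\gamma b)^2}.$$
Direct calculation gives $\phi(b)-cb=\gamma u$ and $(1-\gamma)u=cb^2$. Thus $\ell(\tau):=\gamma u+c\tau$ is the tangent to $\phi$ at $b$, and $\ell\ge\phi$ by concavity.

The affine function $\tau+\gamma(1-\tau)u$ equals $\ell(0)$ at $\tau=0$, and equals $1=\phi(1)\le\ell(1)$ at $\tau=1$. Hence $\psi(\tau,u)\le\ell(\tau)$ on $[0,1]$, so $e_x\le c(\alpha_x/2-b^2)_+$. Lemma A.3 yields
$$\mathbb E\gamma^\zeta\le u+c\,\|(\alpha/2-b^2)_+\|_\gamma=c\sum_{k\ge1}\gamma^{k-1}\max\{\alpha_{(k)}/2,b^2\}.\tag{6}$$
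Multiplying by $B$, minimizing over $b$ and applying Lemma A.2 proves the first inequality.

The choice $b=1$ shows that $\Gamma(\alpha)\le B$. If $\|\alpha\|_\gamma\le2$, take $b=\frac12\|\alpha\|_\gamma$. The sum in (6) is then at most $b+\gamma Hb^2$:

- If $\alpha_{(1)}/2\ge b^2$, bound each maximum with $k\ge2$ by the sum of its arguments.
- Otherwise, the sum equals $Hb^2=b^2+\gamma Hb^2$.

Since $c(b+\gamma Hb^2)=\phi(b)$, the second inequality follows. ∎

**Claim (ii). The optimal penalty at common radius $\delta$ is (3).**

*Proof.* Put $b=\sqrt{\delta/2}$. This choice in (6) gives $\bar\Psi_n(\delta)\le B\phi(b)^2$.

Conversely, use the trap chain with constant parameters $\theta=\lceil nb\rceil/n$, $\tau=b^2/\theta\le b$ and $\tau'=0$. Each statewise distance is at most $2\theta\tau=\delta$. Letting $m\to\infty$ in Lemma A.4 gives
$$\bar\Psi_n(\delta)\ge B\phi(\theta)\phi(\tau)=\frac{Bb^2}{(1-\gamma+\gamma b)^2+\gamma(1-\gamma)(\theta+\tau-2b)}.$$
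The term $\theta+\tau-2b$ vanishes when $nb$ is an integer, and tends to zero as $n\to\infty$.

If $nb\ge1$, then $b\le\theta\le2b$, so $\theta+\tau-2b\le b/2$. The factor $8/9$ follows from $4\gamma(1-\gamma)b\le(1-\gamma+\gamma b)^2$. ∎

### B.3. Proof of Proposition 3.1

Use $W_q$-optimal couplings in Appendix A, so that $\mathbb ET_x^q\le(\delta/2)^q$, and let $u=u_q(\delta)$.

Fix $x$. Let $\theta$ be the probability that $\psi(T_x,u)=\phi(T_x)$. Let $\tau$ and $\tau'$ be the conditional means of $T_x$ on this event and its complement, taking $0$ on a null event. By Jensen's inequality, $(\theta,\tau,\tau')$ is feasible in the definition of $u_q(\delta)$, and
$$\mathbb E\psi(T_x,u)\le\theta\phi(\tau)+(1-\theta)\tau'+\gamma(1-\theta)(1-\tau')u\le u.$$
Lemmas A.2 and A.3 show that $Bu$ is a valid penalty.

Conversely, Lemma A.4 with $m\to\infty$ realizes the objective of every feasible triple with rational $\theta$. Such triples are dense in the feasible set: shrink $\tau,\tau'$ slightly and then perturb $\theta$. The objective is continuous, so no smaller penalty is valid.

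For the linear coefficient, feasibility gives
$$\theta\phi(\tau)\le H\theta\tau\le H\theta^{1-1/q}\,\delta/2,\qquad(1-\theta)\tau'\le\delta/2.$$
The denominator is at least $\max\{1-\gamma,\theta\}\ge\theta^{1-1/q}(1-\gamma)^{1/q}$. Hence
$$u_q(\delta)\le(H^{1+1/q}+H)\,\delta/2\le H^{1+1/q}\delta.$$
For small $\delta$, the triple $\theta=1-\gamma$, $\tau=H^{1/q}\delta/2$, $\tau'=0$ is feasible. Its objective $\phi(\tau)/(1+\gamma)$ is asymptotic to $H^{1+1/q}\delta/(2+2\gamma)$. Multiplying both bounds by $B/\delta$ completes the proof. ∎

### B.4. Proof of Theorem 3.3

Applied with one sample and a Dirac law, Lemma A.2 gives, for any two kernels,
$$|v_p^\pi(s)-v_{p'}^\pi(s)|\le\frac B2\sum_xG_{p'}^\pi(s,x)\|p_x-p'_x\|.$$
Take $(p,p')=(P,\hat p^I)$ and average. The loss is at most $\frac B2\sum_x\alpha_xM'_x$, where $M'_x:=\max_iG^\pi_{\hat p^i}(s,x)$.

Given a nonempty set $K$, group its states according to a maximizing index. There are at most $\min\{|K|,n\}$ groups. Each contributes at most $H$ to $\sum_{x\in K}M'_x$, and at most $\gamma H$ if it does not contain $s$. Thus
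$$\sum_{x\in K}M'_x\le H\big(1+\gamma(\min\{|K|,n\}-1)\big),$$
and (5) proves the inequality.

For optimality, take one action, states $1,\dots,n$ with radii $\lambda\alpha_{(1)},\dots,\lambda\alpha_{(n)}$, and a state $z$. Assign any remaining radii to unreachable states. Under $\hat p^i$, the initial state $1$ leads to $i$, and all other states are absorbing. Rewards are $-R$ at $z$ and $R$ elsewhere.

When $I=i$, divert probability $\tau_i=n\lambda\alpha_{(i)}/2$ from the self-loop at $i$ to $z$. For small $\lambda$, this law belongs to $\mathfrak N_{\lambda\alpha}$ and loses
$$\frac Bn\Big(\phi(\tau_1)+\gamma\sum_{i=2}^n\phi(\tau_i)\Big)=\lambda L\Big(\alpha_{(1)}+\gamma\sum_{i=2}^n\alpha_{(i)}\Big)+o(\lambda).$$
Divide by $\lambda$ and let $\lambda\to0$. ∎

### B.5. Proof of Corollary 3.1

By Claim (i) of Secs. B.1 and B.2, every $\mu\in\mathfrak M_\alpha$ and every state $y$ satisfy
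$$|v_\mu^\pi(y)-\hat v^\pi(y)|\le\min\{L\|\alpha\|_\rho,\Gamma(\alpha)\}.$$
Multiply by $|C(s,y)|$ and sum over $y$. ∎

## C. Two-Sided Performance Guarantees

### C.1. Proof of Theorem 4.1

**Claim (i). Inequality (4) holds.**

*Proof.* Fix $\mu\in\mathfrak M_\alpha$ and a time $t$. Let $f(K)$ be the reward of run $K$ at time $t$, and define
$$J_t:=f(\mathcal S)-f(\emptyset)-\sum_x\big(f(\{x\})-f(\emptyset)\big).$$
Call $x$ *bad* if one of its first $t$ cards is flagged. This event depends only on $\omega_x$ and has probability at most $t\alpha_{(1)}/2$.

Let $V(K)$ be the set of bad states visited by run $K$ before time $t$. By induction on time, runs $K$ and $K'$ agree through time $t$ whenever
$$K\cap V(K)=K'\cap V(K).\tag{7}$$
Indeed, at every state that run $K$ visits before time $t$, either the card is unflagged or both runs use the same successor on it.

Put $d=|V(\emptyset)|$ and $d'=|V(\mathcal S)|$. By (7), only states in $V(\emptyset)$ contribute to the sum in $J_t$. There are three cases.

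- If $d=0$, then $f(\mathcal S)=f(\emptyset)$ and $J_t=0$.
- If $V(\emptyset)=\{x\}$, then $J_t=f(\mathcal S)-f(\{x\})$, so $|J_t|\le2R$. Runs $\emptyset$ and $\mathcal S$ agree until they reach $x$, so $x\in V(\mathcal S)$. If $d'=1$, then (7) with $K=\mathcal S$ and $K'=\{x\}$ gives $J_t=0$.
- If $d\ge2$, then $J_t=f(\mathcal S)+(d-1)f(\emptyset)-\sum_{x\in V(\emptyset)}f(\{x\})$, so $|J_t|\le2Rd$.

In all cases,
$$|J_t|\le4R\binom d2+2R\binom{d'}2.$$
Each binomial coefficient counts the pairs of times $j<k<t$ at which the corresponding run discovers a new bad state. Applying Lemma A.1(a) at time $k$ and then at time $j$ bounds its expectation by $\binom t2(t\alpha_{(1)}/2)^2$. Hence
$$\mathbb E|J_t|\le\tfrac34R\,t^3(t-1)\,\alpha_{(1)}^2.$$
Since
$$\sum_{t\ge2}\gamma^tt^3(t-1)\le\sum_{t\ge2}\gamma^t(t+2)(t+1)t(t-1)=24\gamma^2H^5,$$
we obtain
$$\Big|v_\mu^\pi(s)-\hat v^\pi(s)-\sum_x\big(v^\pi_{\mu_x\otimes\hat\mu_{-x}}(s)-\hat v^\pi(s)\big)\Big|\le18\gamma^2RH^5\alpha_{(1)}^2.$$
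This holds uniformly over $\mathfrak M_\alpha$. The factors $\mu_x$ can be chosen separately, so the infimum of the sum is $-\sum_x\Omega_x^\pi(\alpha_x)$. This proves (4). ∎

**Claim (ii). The exponent of $H$ cannot be lowered.**

*Proof.* Let $b=1/n$ and $1-\gamma=b/8$, and give every state the radius $\delta=2b^2=128/H^2$. Use the states and rewards of the trap chain. At each $k\le m$, one sampled row stays at $k$ with probability $1-b$ and advances with probability $b$. The other rows advance surely.

Under $\hat\mu$, the times spent at different states are independent. The expected discount accumulated in crossing one state is $\lambda=\gamma(1-b+b\phi(b))$. Since $\phi(b)\ge8/9$,
$$1-\lambda=1-\gamma+\gamma b(1-\phi(b))\le2(1-\gamma).$$

Perturb only state $k$, by redirecting the advancing probability of its exceptional row to $z$. This costs $2b/n=\delta$ and loses $B\lambda^{k-1}b\phi(b)$. As $m\to\infty$, the sum of these losses tends to
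$$\frac{Bb\phi(b)}{1-\lambda}\ge\frac{32}9B.$$
Thus $\sum_x\Omega_x(\delta)>3B$ for large $m$, while $\hat v(1)-v_\alpha(1)\le B$. The left side of (4) therefore exceeds
$$2B=\frac{4\gamma}{128^2}RH^5\delta^2.$$
Here $\gamma\ge7/8$, and $\gamma\to1$ as $n\to\infty$. ∎

### C.2. Proof of Proposition 4.1

For a deterministic stationary policy, $G_p^\pi=(\mathrm{Id}-\gamma p^\pi)^{-1}$ and $v_p^\pi=G_p^\pi r^\pi$, where $p^\pi$ and $r^\pi$ are the induced transition matrix and reward vector. Subtracting a vector $\Delta$ from row $x$ of $p^\pi$ is a rank-one change. By the Sherman–Morrison formula, it lowers the value at $s$ by
$$\frac{\gamma G_p^\pi(s,x)\langle\Delta,v_p^\pi\rangle}{1+\gamma\langle\Delta,G_p^\pi(\cdot,x)\rangle}.$$
When the new row is a probability vector, both resolvents exist, so the denominator is nonzero.

Let $g(\xi)$ be the expected value at $s$ when row $x$ is $\xi$ and the other rows follow $\hat\mu_{-x}$. Then
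$$D_{x,i}(\xi)=g(\xi_x^i)-g(\xi),\qquad\hat v^\pi(s)=\frac1n\sum_ig(\xi_x^i).$$
By the first display of Sec. B.4, $g$ is $L$-Lipschitz, so $\kappa_x<\infty$.

We use the following case of Gao and Kleywegt (2023, Thm. 1). If $f$ is continuous on a compact metric space $(E,d)$, $\hat\nu$ is the empirical distribution of $z_1,\dots,z_n$, and $\delta>0$, then
$$\sup_{W_1(\nu,\hat\nu)\le\delta}\int f\,d\nu=\inf_{\lambda\ge0}\Big\{\lambda\delta+\frac1n\sum_i\max_{z\in E}\big(f(z)-\lambda d(z,z_i)\big)\Big\}.$$
Apply this to $f(p_x)=-g(p_x(\cdot|\pi(x)))$. In each inner maximum, the rows of the unused actions can be left unchanged. This gives the formula for $\Omega_x^\pi$. Taking $\lambda=\kappa_x$ gives $\Omega_x^\pi(\delta)\le\kappa_x\delta$.

Conversely, fix $i$ and $\xi\ne\xi_x^i$. For $\delta\le\|\xi-\xi_x^i\|_1/n$, move mass $\delta/\|\xi-\xi_x^i\|_1$ from the $i$-th atom to its modification with row $\xi$. This shows that
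$$\frac{\Omega_x^\pi(\delta)}{\delta}\ge\frac{D_{x,i}(\xi)}{\|\xi-\xi_x^i\|_1}.$$
Since also $\Omega_x^\pi\ge0$, we obtain $\Omega_x^\pi(\delta)/\delta\to\kappa_x$. The expansion of $v_\alpha^\pi(s)$ then follows from Thm. 4.1. ∎
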